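# The price of affine invariance in testing for multivariate reflected symmetry about an unknown center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis that an absolutely continuous $d$-variate distribution is symmetric about some point is affine invariant, and tests are commonly required to share this property. We determine what this requirement can cost. Fix a level, a power, and a class of alternatives that is closed under affine maps. Let $N$ be the least sample size at which some test attains this level and power uniformly, and let $N^*$ be the least one at which an affine invariant test does. We prove $N^*\le CN^3$, with $C$ independent of $d$, and the exponent is attained by normal mixtures with widely separated scales. If the class contains a distribution whose log-density has Hessian everywhere within a small absolute constant of $-\mathrm I_d$, then $N^*\le CN^{5/4}$, and this exponent is attained as well. For affine images of independent standardized components with bounded sixth moments and skewness bounded away from zero, $N\sim d/2$ and $N^*\sim d$ as $d\to\infty$.

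## 1 Introduction

Whether a distribution is symmetric about some point is one of the oldest questions of nonparametric statistics. Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ with an absolutely continuous distribution. We consider the hypothesis
$$H_0:\ X-\mu\overset{\mathcal D}{=}\mu-X\quad\text{for some }\mu\in\mathbb R^d .$$
If $X$ satisfies $H_0$, so does every invertible affine image of $X$. Henze and Mayer [15] conclude that a test of $H_0$ should be affine invariant, and they study the test of Henze, Klar and Meintanis [14], which has this property. The same requirement is standard in testing for normality [13].

An invariant test has no power beyond its level if $n\le d+1$, cf. [23]. This is not yet an objection. If the alternative is also closed under affine maps, then the scatter of the data is arbitrary, and one may expect that no test can guarantee power with so few observations. The Hunt–Stein theorem would confirm this, but it does not apply to the full linear group, as an example of Stein shows [19, Section 8.5]. Tests of symmetry for dimensions exceeding the sample size do exist, see e.g. [3] for the spherical case. Their power guarantees, however, are not uniform over affine images.

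Fix $0<\alpha<\beta<1$. An *alternative* is a nonempty class $\mathcal A$ of absolutely continuous distributions on $\mathbb R^d$ that is closed under invertible affine maps. We write $[P]$ for the class of all such images of $P$. A possibly randomized test *succeeds* if it rejects with probability at most $\alpha$ throughout $H_0$ and at least $\beta$ throughout $\mathcal A$. Let $N=N(\mathcal A)\le\infty$ be the least sample size of a successful test, and $N^*=N^*(\mathcal A)$ that of a successful affine invariant test.

The purpose of this paper is to compare $N^*$ with $N$. We show that invariance can cube the sample size, and that it cannot do worse. For alternatives that contain a smooth, nearly normal log-concave distribution, the sharp exponent is $5/4$. For independent skewed components with bounded sixth moments, invariance asymptotically doubles the sample size. To our knowledge, no sharp comparison of this kind was available for $H_0$.

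The lower bounds concern samples from random projections. Low-dimensional marginals are known to be nearly normal or nearly spherical, see [11], [16], [17]. Our bound for arbitrary distributions is a quantitative form of Klartag's argument in [17], and the same cubic scale occurs for Wishart matrices [7]. The exponent $5/4$ needs a different method, since both the sample size and the dimension of the projection are then of order $d^{4/5}$. We combine a topological choice of subspace, spherical harmonics, and a second order concentration argument in the spirit of [4].

Section 2 contains two reductions and the tests that we use. The main results are stated in Section 3, and Section 4 presents the extremal distributions. The longer proofs are collected in Section 5.

Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. The positive constants $c,C$ may depend on $\alpha,\beta$, but not on $d$.

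## 2 Two reductions and a sign test

We start with the elementary bounds
$$\max(N,d+2)\le N^*\le N+d+1. \tag{2.1}$$
If $n\le d+1$, the affinely independent $n$-tuples form a single orbit, so an invariant test is almost surely constant. For the upper bound, use $d+1$ observations as an affine coordinate system, as in [9], and apply a successful test to the coordinates of $N$ further observations. The resulting test is invariant, and it succeeds conditionally on the coordinate system.

Invariance is thus cheap if $N$ is much larger than $d$, and the question is how far below $d$ the number $N$ can lie. The next result shows that few coordinates matter in that range.

**Proposition 2.1.** *Let $k\le d$ and $N(\mathcal A)\le n\le k+1$. Then some successful test uses only the first $k$ coordinates of $n$ observations. Moreover,*
$$\beta-\alpha\le d_{TV}\big(\mathcal L(\Gamma X_1,\ldots,\Gamma X_n),\,Q^{\otimes n}\big)\tag{2.2}$$
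*whenever the law of $X$ lies in $\mathcal A$, the map $\Gamma:\mathbb R^d\to\mathbb R^k$ is a random affine surjection independent of the data, and $Q$ is absolutely continuous and reflected symmetric.*

*Proof.* Let $\varphi$ succeed with $n$ observations. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ and put $g_\varepsilon(y,z)=(y,\varepsilon z+By+b)$, where $B$ and $b$ have independent standard normal entries. If $y_1,\ldots,y_n$ are affinely independent, then $(By_j+b)_{j\le n}$ has a nonsingular normal law. Hence
$$\lim_{\varepsilon\downarrow0}\mathbb E_{B,b}\,\varphi(g_\varepsilon x_1,\ldots,g_\varepsilon x_n)=\mathbb E_{B,b}\,\varphi(g_0x_1,\ldots,g_0x_n)=:\widetilde\varphi(y_1,\ldots,y_n).$$
The tests on the left succeed, because $g_\varepsilon$ is invertible for $\varepsilon>0$. By dominated convergence, so does $\widetilde\varphi$.

Each realization of $\Gamma$ consists of the first $k$ coordinates of an invertible affine map, and $Q\otimes \mathrm N(0,\mathrm I_{d-k})$ satisfies $H_0$. This gives (2.2). ∎

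Our tests use the vectors $Y_j\in\mathbb R^k$ formed by the first $k$ coordinates of $n=n_0+3m$ observations. The first $n_0$ of them are a *pilot sample*, from which we choose an odd map $\Phi$ from $\mathbb R^k$ to a Euclidean space. The others are split into $m\ge2$ triples. Each triple yields a contrast $W_i=Y+Y'-2Y''$, as in [21]. Put $h_{ij}=\langle\Phi(W_i),\Phi(W_j)\rangle$, and reject $H_0$ if
$$\sum_{i<j}h_{ij}>\Big(\frac1\alpha\sum_{i<j}h_{ij}^2\Big)^{1/2}.\tag{2.3}$$

**Proposition 2.2.** *The test (2.3) has level $\alpha$. Given the pilot sample, let $\tau^2=\mathbb Eh_{12}^2<\infty$ and $\Delta=\|\mathbb E\Phi(W_1)\|^2>0$. Then the test fails to reject with conditional probability at most $C\tau/(m\Delta)$.*

*Proof.* Under $H_0$ the $W_i$ are symmetric about $0$, so we may multiply them by independent random signs. Averaging over the signs, the left side of (2.3) has mean zero and variance $\sum h_{ij}^2$. Chebyshev's inequality gives the level.

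In general, put $M=\binom m2$. The left side has mean $M\Delta$. Since $\tau=\|\mathbb E\Phi\Phi^\top\|$, its variance is at most
$$M\tau^2+m^3\,\mathbb E\langle\mathbb E\Phi,\Phi\rangle^2\le M\tau^2+m^3\Delta\tau .$$
Failure requires the left side of (2.3) to be at most $M\Delta/2$, or the right side to be at least $M\Delta/2$. Both events have probability at most $C(x+x^2)$, where $x=\tau/(m\Delta)$. The assertion is trivial if $x>1$. ∎

Let $S$ be the covariance matrix of the pilot sample. Whenever a matrix to be inverted is singular, we do not reject. The *skewness test* uses $\Phi(w)=(S^{-1/2}w)^{\otimes3}$, so that $h_{ij}=(W_i^\top S^{-1}W_j)^3$. It is a split-sample version of Mardia's statistic [20], and it is invariant under affine maps of $\mathbb R^k$.

Let $\mathcal V$ be the set of $k\times d$ matrices with orthonormal rows. The first $k$ coordinates of an invertible affine image of a random vector $Z$ form an invertible affine image of $VZ$, for some $V\in\mathcal V$. Suppose that $Z$ is centered and $\mathbb E\langle Z,v\rangle^6\le K$ for all unit vectors $v$. Put $T=\mathbb EZ^{\otimes3}$.

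If the pilot covariance matrix computed from $VZ$ has its eigenvalues in $[1/\Lambda,\Lambda]$, then
$$\mathbb P(\text{the skewness test does not reject}\mid\text{pilot sample})\le\frac{CK\Lambda^6k^{3/2}}{m\,\|V^{\otimes3}T\|^2}.\tag{2.4}$$
Indeed, $\mathbb EW_1^{\otimes 3}=-6V^{\otimes3}T$ gives $\Delta\ge36\Lambda^{-3}\|V^{\otimes3}T\|^2$. Conditioning on $W_2$ gives $\tau^2\le CK\Lambda^6\,\mathbb E\|W_2\|^6\le CK^2\Lambda^6k^3$.

## 3 Sample sizes with and without invariance

The first result needs no moment or smoothness assumptions.

**Theorem 3.1.**

*(a) Every alternative satisfies $N\ge\big((\beta-\alpha)^2d/4\big)^{1/3}$, and hence $N^*\le CN^3$.*

*(b) For all large $d$, there is a finite mixture $P$ of spherical normal distributions with $N([P])\le Cd^{1/3}$. For this alternative, $N^*\ge cN^3$.*

The components of this mixture have extremely different scales. A polynomial gap persists for far more regular distributions. Call a distribution *$\delta$-normal* if one of its invertible affine images has a density
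$$\exp\big(-\|x\|^2/2+H(x)\big),\qquad H\in C^2(\mathbb R^d),\quad\sup_x\|\nabla^2H(x)\|_{\rm op}\le\delta.\tag{3.1}$$
For $\delta<1$, such a distribution is log-concave and has sub-Gaussian tails.

**Theorem 3.2.** *There is an absolute constant $\delta_0>0$ such that the following holds.*

*(a) Every alternative that contains a $\delta_0$-normal distribution satisfies $N\ge cd^{4/5}$, and hence $N^*\le CN^{5/4}$.*

*(b) For each $\delta>0$ and all large $d$, there is a $\delta$-normal distribution $P$ with $N([P])\le C_\delta d^{4/5}$. For this alternative, $N^*\ge c_\delta N^{5/4}$.*

Part (a) rests on the following result.

**Theorem 3.3.** *Let $X$ be $\delta_0$-normal, let $0<\eta\le1$, and put $n=k=\lfloor\eta d^{4/5}\rfloor$. If $d\ge d_0(\eta)$, there are a random affine surjection $\Gamma:\mathbb R^d\to\mathbb R^k$, independent of the data, and an absolutely continuous spherical distribution $Q$ such that*
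$$d_{TV}\big(\mathcal L(\Gamma X_1,\ldots,\Gamma X_n),\,Q^{\otimes n}\big)\le C\eta^{5/4},$$
*where $C$ is an absolute constant.*

By (2.2) and Theorem 3.2(b), the order $d^{4/5}$ cannot be increased. We do not know whether Theorem 3.3 holds for all log-concave distributions.

For independent components we obtain exact constants. Fix $\kappa,K>0$. Let $\mathcal I_{d,s}$ consist of the laws of all invertible affine images of vectors $Z$ with the following properties. The components of $Z$ are independent and absolutely continuous, with mean $0$, variance $1$ and $\mathbb EZ_i^6\le K$, and at least $s$ of them satisfy $|\mathbb EZ_i^3|\ge\kappa$. We assume that this class is nonempty.

**Theorem 3.4.** *If $d\to\infty$ and $s/d\to\gamma\in(0,1]$, then*
$$\frac{N(\mathcal I_{d,s})}{d}\to1-\frac\gamma2,\qquad\frac{N^*(\mathcal I_{d,s})}{d}\to1 .$$
*Both limits are attained by skewness tests. The limits $1/2$ and $1$ also hold for $[F^{\otimes d}]$, if $F$ is a fixed absolutely continuous univariate distribution with finite sixth moment and nonzero skewness.*

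These results do not exclude invariant statistics on a part of the data. Put $k=\min(N,d)$, apply Proposition 2.1 if $N<d$, and then apply the proof of (2.1) in $\mathbb R^k$. This yields a successful test that uses at most $2N+1$ observations and is an affine invariant function of the first $k$ coordinates.

## 4 Examples

**Example 4.1 (a normal mixture).** Put $s_0=0$, and let $s_1,\ldots,s_{2^d}$ enumerate $\{-1,1\}^d$. Let $G\sim\mathrm N(0,\mathrm I_d)$, and let $J$ be independent of $G$ with
$$\mathbb P(J\le j)=\Big(\frac{1+7j2^{-d}}8\Big)^{1/3},\qquad j=0,\ldots,2^d.$$
For a sufficiently large $t=t(d)$, the distribution in Theorem 3.1(b) is that of
$$X=t^J(s_J+G/2).$$
The order of magnitude of an observation reveals $s_J$, even after a projection. This allows a test to compare inner products in $\mathbb R^k$ with those in $\mathbb R^d$.

**Example 4.2 (a cubic perturbation of the normal law).** Let $\mathbb T$ be the Euclidean space of symmetric traceless tensors of order 3 over $\mathbb R^d$, and let $G$ be standard normal in $\mathbb T$. For unit vectors $\theta$ and a small constant $\lambda>0$, put
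$$F(\theta)=\lambda\sqrt d\,\langle G,\theta^{\otimes3}\rangle .$$
This is a harmonic version of the spherical 3-spin Hamiltonian [10]. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. Let $P$ have density proportional to
$$\exp\Big(-\frac{\|x\|^2}2+\chi\Big(\frac{\|x\|}{\sqrt d}\Big)F\Big(\frac x{\|x\|}\Big)\Big).$$
With probability at least $1/2$, this distribution satisfies Theorem 3.2(b). The reason is that, for $k=\lceil d^{4/5}\rceil$, every $k$-dimensional marginal has Mardia skewness at least of order $k^3/d^2$.

## 5 Proofs

In Theorems 3.1 and 3.2, the assertions about $N^*$ follow from those about $N$ and (2.1).

**Proof of Theorem 3.1(a).** Take a law in $\mathcal A$. After a linear map, we may assume that $\Theta=X/\|X\|$ satisfies $\mathbb E\Theta\Theta^\top=\mathrm I_d/d$. Such a map exists for every absolutely continuous law, see [22] and [17, Section 5].

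We may assume $n:=N\le d$. Let $\Gamma$ be an $n\times d$ matrix of independent standard normal variables. Given the data, the $n$ rows of $(\Gamma\Theta_1,\ldots,\Gamma\Theta_n)$ are independent with law $\mathrm N(0,\Sigma)$, where $\Sigma_{ij}=\langle\Theta_i,\Theta_j\rangle$. We have
$$d_{TV}\big(\mathrm N(0,\Sigma)^{\otimes n},\mathrm N(0,\mathrm I_n)^{\otimes n}\big)\le2\sqrt n\,\|\Sigma-\mathrm I_n\|.$$
This follows from Pinsker's inequality if $\|\Sigma-\mathrm I_n\|\le1/2$, and it is trivial otherwise. Moreover, $\mathbb E\|\Sigma-\mathrm I_n\|^2\le n^2/d$.

Let $Q$ be the law of $\|X\|G$, where $G\sim \mathrm N(0,\mathrm I_n)$ is independent of $X$. Then (2.2) gives $\beta-\alpha\le2\sqrt{n^3/d}$. ∎

**Proof of Theorem 3.1(b).** Use Example 4.1, and put $k=m=\lceil C_1d^{1/3}\rceil$ and $n_0=30k$.

Among the pilot observations, find the two whose first coordinates are closest, and let $\omega$ be the gap between these coordinates. Select all pilot observations whose first coordinate is within $\sqrt t\,\omega$ of one of the two. Let $S$ be the covariance matrix of the selected $Y_j$. Let $j(w)$ be the integer nearest to $\log\|S^{-1/2}w\|/\log t$, and put
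$$\Phi(w)=s_{j(w)}\otimes\frac{S^{-1/2}w}{\|S^{-1/2}w\|}$$
if $w\ne0$ and $1\le j(w)\le2^d$. Otherwise put $\Phi(w)=0$. This map is odd, so (2.3) has level $\alpha$.

Under an affine image of $X$, the selection can be computed from the $v^\top X_j$ and the remaining steps from the $VX_j$, for some unit vector $v$ and some $V\in\mathcal V$. The pairs $(v,V)$ range over a compact set. It therefore suffices to show, for fixed large $d$, that the lower limit of the power exceeds $\beta$ along each sequence on which $t\to\infty$ and $(v,V)$ converges. Keep the labels $J$ and the normal vectors $G$ fixed along the sequence, and denote the limit again by $(v,V)$.

Since $\mathbb P(J=0)=1/2$, at least $10k$ pilot observations have label $0$, except with probability $o(1)$ as $d\to\infty$. The gaps between them have finite positive limits, while all other gaps grow at least like $t$, almost surely. Eventually, exactly the observations with label $0$ are selected. They are normally distributed. In the limit, the $k$ singular values of $B=S^{-1/2}V$ thus lie in a fixed interval $[c,C]$ with probability $1-o(1)$. We condition on this event.

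Let $J^*$ be the largest label in a triple. Almost surely, $t^{-J^*}W$ has a nonzero limit, so eventually $j(W)=J^*$. The label $J^*$ equals $0$ with probability $1/8$, and it is otherwise uniform on $\{1,\ldots,2^d\}$. A nonzero label is repeated within the triple with probability $O(2^{-d})$. Up to this error in total variation, the limit of $\Phi(W)$ is distributed as
$$\epsilon\, s\otimes U,\qquad U=\frac{B\zeta}{\|B\zeta\|},\quad\zeta=s+\frac G2 .$$
Here $\epsilon,s,G$ are independent, $s$ is uniform on $\{-1,1\}^d$, and $\epsilon$ takes the values $1,-1,0$ with probabilities $7/12$, $7/24$, $1/8$. The error is negligible in $\Delta$ and $\tau$, since $\|\Phi\|\le\sqrt d$.

From $\mathbb E\|Bs\|^4\le3\|B\|^4$ we get $\mathbb E\|Bs\|\ge\|B\|/\sqrt3$. Jensen's inequality now gives
$$\|B\|\,\|\mathbb E\,s\otimes U\|\ge\mathbb E\langle Bs,U\rangle\ge\mathbb E\|B\zeta\|-\tfrac12\mathbb E\|BG\|\ge\big(3^{-1/2}-\tfrac12\big)\|B\|,$$
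so $\Delta\ge c$.

Let primes denote independent copies. The $L^6$-norms of $\langle s,s'\rangle$, $\langle B\zeta,B\zeta'\rangle$ and $(\|B\zeta\|\|B\zeta'\|)^{-1}$ are at most $C\sqrt d$, $C\sqrt k$ and $C/k$. The last bound holds because a noncentral chi-square variable is stochastically larger than the central one. Hölder's inequality yields $\tau\le C\sqrt{d/k}$.

By Proposition 2.2, the limit test has power greater than $\beta$ if $C_1$ and $d$ are large. The inequality (2.3) is strict, so Fatou's lemma completes the proof. ∎

**Proof of Theorem 3.3.** We use two known results.

*(I)* Let a probability measure on a compact connected Riemannian manifold have density $e^F$, with $\mathrm{Ric}-\mathrm{Hess}\,F\ge1/a$. Then it satisfies a logarithmic Sobolev inequality with constant $a$ (Bakry–Émery, see [2]). In particular, $\mathbb V(f)\le a\,\mathbb E\|\nabla f\|^2$, and $1$-Lipschitz functions are sub-Gaussian with variance parameter $a$. Moreover, if $g$ is $1$-Lipschitz and $0\le t\le1/(4a)$, then
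$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{a\|\nabla f\|^2},\qquad\mathbb Ee^{tg^2}\le e^{2t\,\mathbb Eg^2}.\tag{5.1}$$
These inequalities are due to Bobkov and Götze [5] and to Aida, Masuda and Shigekawa, see [4, (2.5) and (2.6)]. The Ricci curvature is $(p-2)/r^2$ for the sphere of radius $r$ in $\mathbb R^p$, and $(p-2)/4$ for $SO(p)$ with the Frobenius metric.

*(II)* Any $d-p$ continuous sections of the tautological bundle over the Grassmannian of $p$-planes in $\mathbb R^d$ have a common zero, see [12], [25].

Below, $\delta=3\delta_0$ is a small absolute constant and $d$ is large. The constants $C$ depend neither on $\eta$ nor on $\delta$.

*Step 1: a marginal with centered shells.* By the Brascamp–Lieb [6] and Cramér–Rao inequalities, a density (3.1) with parameter $\delta_0$ has covariance between $(1+\delta_0)^{-1}\mathrm I_d$ and $(1-\delta_0)^{-1}\mathrm I_d$. We may thus assume that $X$ has mean zero, unit covariance matrix and a density (3.1) with parameter $\delta$.

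Orthogonal projections inherit these properties. For the negative log-density of a marginal, the lower Hessian bound follows from Prékopa's theorem [6], and the upper one by differentiation under the integral.

Put $p=\lceil d/2\rceil$. Divide $I=[\sqrt p-\log d,\sqrt p+\log d]$ into $d-p$ intervals $I_i$ of equal length. Let $\pi_E$ be the orthogonal projection onto a $p$-plane $E$. The sections
$$E\mapsto\mathbb E\big[\pi_EX\,\mathbf 1\{\|\pi_EX\|\in I_i\}\big]$$
are continuous, so they have a common zero $E$ by (II). Replace $X$ by $\pi_EX$, identify $E$ with $\mathbb R^p$, and write $X=R\Theta$ with $R=\|X\|$. Then
$$\mathbb E[X\mathbf 1\{R\in I_i\}]=0\ \text{ for all }i,\qquad\mathbb P(R\notin I)\le Ce^{-c\log^2d},\tag{5.2}$$
where the second statement is Gaussian concentration for strongly log-concave laws.

Put $u=\nabla H$. This map is $\delta$-Lipschitz, and $\mathbb Eu(X)=0$. Hence $\|u(x)\|\le3\delta r$ if $\|x\|=r\in I$. On this sphere, the intrinsic Hessian of $H$ is bounded by $4\delta$. Thus (I) holds with $a=2$ for the law of $X$ given $R=r$. Write $\mathbb E_r$ for the corresponding expectation, and $\rho=\rho^r$ for the conditional density of $\Theta$ with respect to the uniform distribution $\sigma$.

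*Step 2: harmonic coefficients.* Let $\rho_\ell$ be the component of $\rho$ in the space of spherical harmonics of degree $\ell$. The dimension $D_\ell$ of this space satisfies
$$\binom{p+\ell-2}{\ell}\le D_\ell\le\binom{p+\ell-1}{\ell}.$$
Let $h$ range over the homogeneous harmonic polynomials of degree $\ell$ with $\|h\|_{L^2(\sigma)}=1$, and put
$$a_\ell=\|\rho_\ell\|_{L^2(\sigma)}=\sup_h\mathbb E_rh(\Theta),\qquad b_\ell^2=\sup_h\mathbb E_rh(\Theta)^2 .$$
We claim that, uniformly in $r\in I$,
$$a_1\le\frac{C\log d}d,\qquad a_2\le C\log d,\qquad a_\ell^4\le Cp^{\ell-1}\ \ (3\le\ell\le7),\qquad a_\ell^4\le C_0^\ell D_\ell\ \ (\ell\le p),\tag{5.3}$$
with an absolute constant $C_0\ge1$.

The derivatives $\partial_ih$ are harmonic, and $\sum_i\|\partial_ih\|^2_{L^2(\sigma)}=\ell(2\ell+p-2)$. For $1\le\ell\le7$, the Poincaré inequality therefore gives
$$\mathbb V_r(h(\Theta))\le Cb_{\ell-1}^2,\qquad b_\ell\le a_\ell+Cb_{\ell-1},\qquad b_0=1.\tag{5.4}$$
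Further,
$$\frac{\mathrm d}{\mathrm dr}\mathbb E_rh(\Theta)=\mathrm{Cov}_r\big(h(\Theta),\langle X,u(X)\rangle/r\big),$$
and the second argument has variance at most $C$. Hence the derivative of $r\mapsto\rho^r_\ell$ has norm at most $Cb_{\ell-1}$.

By (5.2), a weighted average of $\rho_1^r$ over each $I_i$ vanishes. This proves the bound for $a_1$, and then $b_1\le C$. Since $X$ has unit covariance matrix, $\mathbb E[R^2\rho_2^R]=0$. The event $R\notin I$ contributes $o(1)$, because $a_2\le\sqrt{D_2}\le p$ for all $r$. This proves the bound for $a_2$.

Green's formula on the sphere reads
$$\ell\big(\ell+p-2+\mathbb E_r\langle X,u\rangle\big)\,\mathbb E_rh=r\,\mathbb E_r\langle\nabla h(\Theta),u\rangle-\ell\,\mathrm{Cov}_r\big(h,\langle X,u\rangle\big),$$
where $|\langle X,u\rangle|\le p/4$. The case $\ell=1$ yields $\|\mathbb E_ru\|\le C/\sqrt p$.

For $3\le\ell\le7$, split the first expectation on the right into a product of means and a sum of covariances. We have
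$$\|\mathbb E_r\nabla h\|\le C\sqrt p\,b_{\ell-1},\qquad\sum_i\mathbb V_r(\partial_ih)\le Cp\,b_{\ell-2}^2,\qquad\sum_i\mathbb V_r(u_i)\le Cp .$$
Together with (5.4), this gives $b_\ell\le C(b_{\ell-1}+\sqrt p\,b_{\ell-2})$. Since $b_1\le C$ and $b_2\le Cp^{1/4}$, induction yields $b_\ell\le Cp^{(\ell-1)/4}$. This is the third bound in (5.3).

For the last bound, the addition theorem and Laplace's formula for Gegenbauer polynomials give
$$a_\ell^2=D_\ell\,\mathbb E\big(t+\mathrm i\xi\sqrt{1-t^2}\big)^\ell .$$
Here $t$ is the inner product of two independent points with density $\rho$, and $\xi$ is a coordinate of an independent uniform unit vector in $\mathbb R^{p-1}$. By (I) and the bound for $a_1$, both have $L^\ell$-norm at most $C\sqrt{\ell/p}$. Since $D_\ell\le(2ep/\ell)^\ell$ for $\ell\le p$, (5.3) follows.

*Step 3: the overlap of two projections.* Let $\Pi$ be the conditional expectation under $\sigma$ given the first $k$ coordinates. It averages over $SO(p-k)$, so it preserves the harmonics of degree $\ell$. Its range on polynomials of degree at most $\ell$ consists of such polynomials in $k$ variables. Its rank in degree $\ell$ is therefore $D_\ell'=\binom{k+\ell-1}\ell$.

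For $g=(O,O')\in SO(p)^2$, put
$$\psi(g)=\psi_r(g)=\int\Pi(\rho\circ O)\,\Pi(\rho\circ O')\,\mathrm d\sigma .$$
Expectations of functions of $g$ refer to Haar measure. The average of $\psi$ over either factor is $1$.

By Schur orthogonality, the part of $\psi$ that comes from degree $\ell$ has second moment $a_\ell^4D_\ell'/D_\ell^2$. It is an eigenfunction of the Laplacian of $SO(p)^2$ with eigenvalue $-\ell(\ell+p-2)$. Hence
$$\mathbb E\|\nabla\psi\|^2=\sum_{\ell\ge1}\ell(\ell+p-2)\,\frac{a_\ell^4}{D_\ell}\,\frac{D_\ell'}{D_\ell},\qquad\frac{D'_\ell}{D_\ell}\le\min\Big\{1,\Big(\frac{k+\ell}{p-1}\Big)^\ell\Big\}.$$
We estimate the sum in four ranges, using (5.3) and $\varepsilon=1/(6C_0)$.

- The terms with $\ell\le7$ contribute at most $C(k/p)^3$.
- The terms with $8\le\ell\le k$ contribute at most $Cp(k/p)^8\le C(k/p)^3$, since $k\le d^{4/5}$.
- The terms with $k<\ell\le\varepsilon p$ contribute at most $Cp^22^{-k}$.
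- For the rest, note that $\rho\le e^{10\delta p}$ and $\|\nabla\rho\|\le p\rho$ on the unit sphere. These terms contribute at most
$$\|\rho\|_{L^2(\sigma)}^2\|\nabla\rho\|_{L^2(\sigma)}^2/D_{\lceil\varepsilon p\rceil}\le p^2e^{40\delta p}2^{-\varepsilon p},$$
which is exponentially small if $\delta$ is small.

With $b=(k/p)^{3/2}$, we have shown that
$$\mathbb E\|\nabla\psi\|^2\le Cb^2,\qquad\mathbb V(\psi)\le Cb^2/p.\tag{5.5}$$

*Step 4: a quadratic bound for $\log\psi$.* Let $\theta\sim\sigma$, and let $U$ be independent and uniform on $SO(p-k)$. Consider the pair $(X,X')=(rO\theta,rO'U\theta)$. Reweight its law by the probability density $\rho(X/r)\rho(X'/r)/\psi(g)$, and write $\mathbb E_g$ for the resulting expectation.

We first show that (I) holds with $a=2$ for both marginals of this pair. By symmetry it suffices to consider $X$. Its density is proportional to $\exp(H(x)+F(O^\top x))$, where
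$$F(x)=\log\int e^{H(O'Ux)}\,\mathrm dU .$$
If $\|x\|=r$ and $\|v\|=1$, then $\|\nabla F(x)\|\le3\delta r$ and
$$v^\top\nabla^2F(x)v\le\delta+\mathbb V\big(\langle u(O'Ux),O'Uv\rangle\big).$$
The variance refers to the law of $U$ with density proportional to $e^{H(O'Ux)}$. The exponent has Hessian bounded by $4\delta r^2$ on $SO(p-k)$, so this law satisfies (I) with $a=8/p$. The function inside the variance is $4\delta r$-Lipschitz in $U$, so the variance is at most $C\delta^2$. The intrinsic Hessian of $F$ on the sphere is thus at most $C\delta$, which proves the assertion.

Put $f(x)=(x,u(x)/\delta)\in\mathbb R^{2p}$ and
$$M(g)=1+\|\mathbb E_gf(X)\|^2+\|\mathbb E_gf(X')\|^2 .$$
Since $f$ is $\sqrt2$-Lipschitz, both marginals satisfy
$$\mathrm{Cov}_g(f)\le4\,\mathrm I_{2p},\qquad\mathbb E_gff^\top\le4M(g)\,\mathrm I_{2p}.\tag{5.6}$$
We claim that, if $g_1$ is at geodesic distance $s$ from $g$, then
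$$\log\psi(g_1)\le\log\psi(g)+s\,\|\nabla\log\psi(g)\|+CM(g)s^2.\tag{5.7}$$

Write $g_1=(e^AO,e^{A'}O')$ with antisymmetric $A,A'$ and $\|A\|^2+\|A'\|^2=s^2$. Put $H_A(x)=H(e^Ax)-H(x)$. Then
$$\frac{\psi(g_1)}{\psi(g)}=\mathbb E_ge^{H_A(X)+H_{A'}(X')}\le\Big(\mathbb E_ge^{2H_A(X)}\;\mathbb E_ge^{2H_{A'}(X')}\Big)^{1/2}.$$
The matrix $B=e^A-\mathrm I_p$ satisfies $\|B\|\le\|A\|$ and $\|B\|_{\rm op}\le2$, and $B-A$ has nuclear norm at most $\|A\|^2/2$. With $\omega_A(x)=\langle u(x),Ax\rangle$, Taylor's formula and (5.6) give
$$\mathbb E_gH_A(X)\le\mathbb E_g\omega_A(X)+CM(g)\|A\|^2 .$$
Moreover, $\|\nabla H_A(x)\|\le L(x):=\delta\|Bx\|+\|B^\top u(x)\|$, and $L$ is $4\delta$-Lipschitz. If $\delta\le1/32$, then (5.1) and (5.6) yield
$$\log\mathbb E_ge^{2(H_A-\mathbb E_gH_A)}\le\log\mathbb E_ge^{8L^2}\le16\,\mathbb E_gL^2\le CM(g)\|A\|^2 .$$
The same bounds hold for $A'$ and $X'$. Finally, $\mathbb E_g[\omega_A(X)+\omega_{A'}(X')]$ is the derivative of $\log\psi$ at $g$ in the direction $(A,A')$. This proves (5.7).

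*Step 5: $\mathbb EM\le C$.* Put $m(g)=\mathbb E_gf(X)$, and let $\overline m$ be its average over $O'$. The derivative of $m$ along $t\mapsto (O,e^{tA}O')$ is $\mathrm{Cov}_g(f(X),\omega_A(X'))$. By the Poincaré inequality and (5.6),
$$\mathbb V_g(\omega_A(X'))\le C\delta^2M(g)\|A\|^2 .$$
Each of the $2p$ components of $m$ thus has squared gradient at most $C\delta^2M$ with respect to $O'$. The Poincaré inequality on $SO(p)$ gives
$$\mathbb E\|m-\overline m\|^2\le C\delta^2\,\mathbb EM .$$

The average of $\psi m$ over $O'$ equals $\mathbb E_rf(X)$, whose norm is at most $1$ by Step 2. Since $\|m\|^2\le10r^2$, it follows from (5.5) that
$$\mathbb E\|\overline m\|^2\le2+20r^2\,\mathbb V(\psi)\le C .$$
The same argument applies to $X'$. Thus $\mathbb EM\le C+C\delta^2\,\mathbb EM$. As $M$ is bounded and $\delta$ is small, $\mathbb EM\le C$.

*Step 6: conclusion.* By (5.5) and Step 5, there is a closed set $\mathcal G\subset SO(p)^2$ of Haar measure at least $1/2$ on which
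$$M\le C,\qquad|\psi-1|\le Cb/\sqrt p,\qquad\|\nabla\log\psi\|\le Cb .$$
By (I), the variable $\zeta=\sqrt p\,\mathrm{dist}(g,\mathcal G)$ satisfies $\mathbb P(\zeta>t)\le Ce^{-ct^2}$. Apply (5.7) at a nearest point of $\mathcal G$. Since $nb/\sqrt p\le4\eta^{5/2}$, we obtain
$$n\log\psi\le C\eta^{5/2}(1+\zeta)+C\frac np\,\zeta^2 .$$
As $n/p\to0$, this implies $\mathbb E\psi_r^n\le1+C\eta^{5/2}$ for large $d$, uniformly in $r\in I$.

Let $\Gamma$ consist of the reductions of Step 1, followed by the map that takes $x$ to the first $k$ coordinates of $O^\top x$, with $O$ uniform on $SO(p)$. Let $Q$ be the law of the first $k$ coordinates of $R\theta$, where $\theta\sim\sigma$ is independent of $R$.

Condition both samples on the same radii $r_1,\ldots,r_n\in I$. The likelihood ratio is then the Haar average over $O$ of $\prod_j\Pi(\rho^{r_j}\circ O)(\theta_j)$. By Hölder's inequality, its second moment satisfies
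$$\mathbb E\prod_{j=1}^n\psi_{r_j}\le\prod_{j=1}^n\big(\mathbb E\psi_{r_j}^n\big)^{1/n}\le1+C\eta^{5/2}.$$
The total variation distance is therefore at most $C\eta^{5/4}+n\,\mathbb P(R\notin I)$, and (5.2) completes the proof. ∎

**Proof of Theorem 3.2(a).** Choose $\eta$ in Theorem 3.3 such that $C\eta^{5/4}<\beta-\alpha$. Then (2.2) shows that $N>\lfloor\eta d^{4/5}\rfloor$ for large $d$. The remaining dimensions are covered by decreasing $c$. ∎

**Proof of Theorem 3.2(b).** We may assume $\delta\le1/2$. Use Example 4.2, and put $k=\lceil d^{4/5}\rceil$.

A net argument shows that, with probability $1-o(1)$, we have $|\langle G,\theta_1\otimes\theta_2\otimes\theta_3\rangle|\le C\sqrt d$ for all unit vectors $\theta_i$. Then $|F|\le C\lambda d$. The perturbation in the exponent has Hessian of operator norm at most $C\lambda d/\|x\|^2$, and it vanishes for $\|x\|\le\sqrt d/4$. Thus $P$ is $\delta$-normal if $\lambda$ is small.

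Let $P_0$ be the law obtained by replacing $\chi$ with $1$. For small $\lambda$, both $P$ and $P_0$ give mass at most $e^{-cd}$ to $\{\|x\|\le\sqrt d/2\}$, and they agree conditionally on the complement. Their moment tensors of order at most $3$ therefore differ by $o(1)$ in norm. Under $P_0$, we have $X=R\Theta$ with independent factors, where $R^2\sim\chi^2_d$ and $\Theta$ has density proportional to $e^F$.

We next compute the third moments. Let $\sigma$ be uniform on the unit sphere of $\mathbb R^d$, and let $q(\theta)$ be the projection of $\theta^{\otimes3}$ onto $\mathbb T$. On the sphere, $\theta^{\otimes3}-q(\theta)$ is linear in $\theta$ and has norm $\sqrt{3/(d+2)}$. With $t=\langle\theta,\theta'\rangle$, we have
$$\langle q(\theta),q(\theta')\rangle=\nu(t):=t^3-\frac{3t}{d+2},\qquad\mathbb EF(\theta)F(\theta')=w(t):=\lambda^2d\,\nu(t).$$
Write $e^{F-w(1)/2}=1+F+f$. Then $\mathbb Ef(\theta)f(\theta')=e^{w}-1-w$.

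For independent uniform $\theta,\theta'$, each fixed $L^j$-norm of $t$, $\nu$ and $w$ is $O(d^{-1/2})$, $O(d^{-3/2})$ and $O(d^{-1/2})$, respectively. Also $\mathbb Ee^{2|w|}\le C$ for small $\lambda$, since $|w|\le\lambda^2(dt^2+3)$. As $\nu$ and $w$ are odd, we get
$$\mathbb E\Big(\int f\,\mathrm d\sigma\Big)^2\le\frac Cd,\qquad\mathbb E\Big\|\int\theta f\,\mathrm d\sigma\Big\|^2=\mathbb E[t(\sinh w-w)]\le\frac C{d^2},$$
$$\mathbb E\Big\|\int qf\,\mathrm d\sigma\Big\|^2=\mathbb E[\nu(\sinh w-w)]\le\frac C{d^3}.$$
By Markov's inequality, these three bounds hold without the expectations, with a larger $C$, on an event of probability at least $3/4$.

The function $F$ is orthogonal to affine functions, and Schur's lemma gives
$$\int qF\,\mathrm d\sigma=\frac{\lambda\sqrt d\,\nu(1)}{\dim\mathbb T}\,G .$$
Moreover, $\mathbb ER^3\sim d^{3/2}$ and $\dim\mathbb T\sim d^3/6$. On the above event, $P$ therefore has a mean of norm $O(d^{-1/2})$, and its third moment tensor is within $O(1)$ of $aG$, where $a\sim6\lambda/d$. The covariance matrix of $P$ has norm $O(\sqrt d)$, so centering changes this tensor by $O(1)$. The third central moment tensor $T$ thus satisfies
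$$\|T-aG\|\le C.\tag{5.8}$$

It remains to bound $\|V^{\otimes3}G\|$ from below on $\mathcal V$. For fixed $V$, it dominates a chi variable with at least $k^3/6$ degrees of freedom. Hence it exceeds $k^{3/2}/3$ except with probability $e^{-ck^3}$. Likewise, for fixed $k\times d$ contractions $V_1,V_2,V_3$, we have $\|(V_1\otimes V_2\otimes V_3)G\|\le2k^{3/2}$ except with probability $e^{-ck^3}$.

Nets of fixed mesh in the operator norm have $e^{O(kd)}$ elements, and $kd=o(k^3)$. With probability $1-o(1)$, a $1/6$-net thus gives the upper bound $4k^{3/2}$ for all triples of contractions. A $1/144$-net of $\mathcal V$ then gives $\|V^{\otimes3}G\|\ge k^{3/2}/4$ on all of $\mathcal V$.

Fix a realization of $G$ with all these properties. By (5.8), for large $d$,
$$\inf_{V\in\mathcal V}\|V^{\otimes3}T\|^2\ge\lambda^2d^{2/5}.$$
The marginals of $P$ are uniformly sub-Gaussian, with covariance eigenvalues in $[2/3,2]$. A pilot sample of size $Ck$ therefore has covariance eigenvalues in $[1/4,4]$ with probability $1-o(1)$, see [24, Theorem 4.6.1]. By (2.4), the skewness test fails with probability at most $Cd^{4/5}/(\lambda^2m)+o(1)$, uniformly on $[P]$. Taking $m$ to be a large multiple of $d^{4/5}$ completes the proof. ∎

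**Proof of Theorem 3.4.** Take a member of $\mathcal I_{d,s}$ with $s$ identically distributed skewed components and $d-s$ symmetric ones. The symmetric components and the differences of $\lfloor s/2\rfloor$ disjoint pairs of skewed components form a symmetric vector. Hence (2.2) gives
$$N\ge d-\lceil s/2\rceil+2 .$$
This argument also covers $[F^{\otimes d}]$, with $s=d$. The bound $N^*\ge d+2$ is part of (2.1).

For the upper bounds, we first show that $T=\mathbb EZ^{\otimes3}=\sum_i\kappa_i\,\mathrm e_i^{\otimes3}$, where $\kappa_i=\mathbb EZ_i^3$, satisfies
$$\|V^{\otimes3}T\|^2\ge\tfrac38\kappa^2\,(2k-2d+s),\qquad V\in\mathcal V.\tag{5.9}$$
Suppose that $|\kappa_i|\ge\kappa$ for $i\le s$. The row space of $V$ meets the coordinate space $\mathbb R^s$ in a subspace $E$ of dimension $k'\ge k-d+s$. Put $D=\mathrm{diag}(\kappa_1^{1/3},\ldots,\kappa_s^{1/3})$, and let $\Pi$ be the orthogonal projection of $\mathbb R^s$ onto $DE$.

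The restriction of $\sum_{i\le s}\mathrm e_i^{\otimes3}$ to $DE$ has squared norm $\sum_{i,j}\Pi_{ij}^3$. It arises from the restriction of $T$ to $E$ by applying $D^{-1}$ to each argument. Hence
$$\|V^{\otimes3}T\|^2\ge\kappa^2\sum_{i,j}\Pi_{ij}^3 .$$
The matrix $O=2\Pi-\mathrm I_s$ is orthogonal, so $\sum_{i,j}|O_{ij}|^3\le s$. Therefore
$$8\sum_{i,j}\Pi_{ij}^3=s+3\operatorname{tr}O+3\sum_iO_{ii}^2+\sum_{i,j}O_{ij}^3\ge3\operatorname{tr}O=3(2k'-s),$$
which proves (5.9).

Fix $0<\varepsilon<\gamma/2$. Let $k=\lceil d-s/2+\varepsilon d\rceil$ or $k=d$, and put $m=\lceil\varepsilon d\rceil$ and $n_0=k+m$. Consider any sequence of admissible $Z$ and $V$, and let $S$ be the pilot covariance matrix of $VZ$.

A matrix of size $O(d)\times O(d)$ with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt d)$, see [18]. Thus the largest eigenvalue of $S$ is bounded in probability, uniformly in $Z$ and $V$.

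For the smallest eigenvalue, put $\xi=\pm(1,VZ)\in\mathbb R^{k+1}$, with an independent random sign. This vector is centered and has unit covariance matrix. It satisfies $\mathbb V(\xi^\top B\xi)\le C_K\|B\|^2$ for all symmetric $B$. Let $\lambda_d$ be the smallest eigenvalue of $n_0^{-1}\sum_j\xi_j\xi_j^\top$, and put $\varrho=\lim k/n_0<1$.

The variance bound implies the weak tail projection property of [8], and Theorem 1.5 of that paper gives $\liminf\mathbb E\lambda_d\ge(1-\sqrt\varrho)^2$. It also implies the Marchenko–Pastur law [1], so $\lambda_d\le(1-\sqrt\varrho)^2+o_{\mathbb P}(1)$. Since $\lambda_d\le1$, it follows that $\lambda_d\to(1-\sqrt\varrho)^2$ in probability. Finally,
$$v^\top Sv=\min_{a\in\mathbb R}\frac1{n_0}\sum_j\big(a+v^\top VZ^{(j)}\big)^2\ge\lambda_d\|v\|^2,$$
where the $Z^{(j)}$ are the pilot copies of $Z$.

Consequently, for some fixed $\Lambda$ and all large $d$, the eigenvalues of $S$ lie in $[1/\Lambda,\Lambda]$ with probability at least $(1+\beta)/2$, uniformly over the alternative. Rosenthal's inequality bounds the sixth moments of the $\langle Z,v\rangle$. By (5.9), the right side of (2.4) is $O(d^{-1/2})$.

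The skewness test thus succeeds with $k+4\lceil\varepsilon d\rceil$ observations, and it is affine invariant if $k=d$. Letting $\varepsilon\downarrow0$ gives both limits. The class $[F^{\otimes d}]$ is contained in $\mathcal I_{d,d}$ for suitable $\kappa$ and $K$, so the upper bounds apply to it as well. ∎
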